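# MINIMAX LINEAR FILTERING, PREDICTION AND INTERPOLATION FOR CAPACITIES

Claude

*Autonomous unpublished manuscript*

A homogeneous signal field is to be estimated linearly from noisy observations on a set $T$. The signal and noise spectral measures range over classes generated by 2-alternating capacities, and their coherence is unknown apart from a bound on its modulus. Poor found a saddle point for the quadratic-mean error when the whole field is observed and the signal and noise are orthogonal. We prove that a saddle point exists, for all such capacities and all coherence bounds, for a family of sets $T$ that includes intervals of the line, half-spaces of $\mathbb R^n$, the lexicographic past in $\mathbb Z^n$, and complements of bounded sets. The same holds for a quarter-plane if one model in the class satisfies Szegő's condition. For smoothing from the whole field the solution is explicit. Some restriction on $T$ is necessary: on an infinite Sidon set of integers, no minimax Borel transfer function exists for a constant signal in contaminated white noise.

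*Key words and phrases.* Minimax filtering, Choquet capacities, random fields, quarter-plane prediction, correlated noise.

## 1. Introduction

Let $\Gamma$ be $\mathbb R^n$ or $\mathbb Z^n$, let $\Omega$ be the corresponding frequency space ($\mathbb R^n$ or the torus $\mathbb T^n$), and write $\chi_t(\omega)=e^{it\cdot\omega}$. The field $Y_t=S_t+N_t$ is observed for $t$ in a set $T\subset\Gamma$. Here $S$ and $N$ are complex, jointly homogeneous, second-order fields, continuous in quadratic mean. Their spectral measures are $m_S$ and $m_N$, normalized to have total mass equal to the power. Their cross-spectral measure is $c\sqrt{m_Sm_N}$, where $c$ is the coherence and $\sqrt{m_Sm_N}$ is defined through densities with respect to $m_S+m_N$. We call $m=(m_S,m_N,c)$ a *model*.

The quantity to be estimated is the linear functional of $S$ with a given bounded continuous transfer function $D$. The choice $D=\chi_z$ gives $S_z$. The estimate with transfer function $h$ has quadratic-mean error

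$$
e(h;m)=\int|D-h|^2\,dm_S+\int|h|^2\,dm_N-2\,\mathrm{Re}\int (D-h)\bar h\,c\;d\sqrt{m_Sm_N}. \tag{1}
$$

Let $\mathscr P_T$ be the linear span of $\{\chi_t:t\in T\}$. When $m$ is known, the least error of a linear estimate based on $T$ is

$$r_T(m)=\inf_{p\in\mathscr P_T}e(p;m).$$

When $m$ is known only to lie in a class $\mathscr M$, a transfer function has to define an estimate based on $T$ under every model in the class. We therefore let $\mathscr H_T$ be the set of Borel functions that belong to the closure of $\mathscr P_T$ in $L^2(m_S+m_N)$ for each $m\in\mathscr M$. Since (1) is continuous on that space, $e(h;m)\ge r_T(m)$ for $h\in\mathscr H_T$. A model is *least favorable* if it maximizes $r_T$. A *saddle point* is a pair $(h_0,q)\in\mathscr H_T\times\mathscr M$ with

$$
e(h_0;m)\le e(h_0;q)\le e(h;q)\qquad\text{for all } h\in\mathscr H_T,\ m\in\mathscr M. \tag{2}
$$

Poor [15, Theorem 2.2] obtained (2) for the capacity classes of Huber and Strassen [10] when $T=\Gamma$, $D=1$ and $c=0$. In that case $h$ can be optimized one frequency at a time, which is no longer possible when $T$ is smaller. Minimax prediction of sequences was treated by Hosoya [9] and Franke [6]. Causal estimation in discrete time was reduced to the search for least favorable spectra, under regularity conditions, by Vastola and Poor [17]; see also [7] and the survey [11]. For interpolation of fields, the recent results of Masyutka and Moklyachuk [13] concern spectral densities satisfying a minimality condition, and their saddle-point criterion assumes that the optimal filter for the least favorable pair lies in the analogue of $\mathscr H_T$. Correlated noise was considered, for noncausal filters and spectral densities, by Moustakides and Kassam [14].

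Capacity classes usually have no dominating measure, and their least favorable members can have singular parts. The optimal filter for a least favorable model is determined only almost everywhere for that model. The difficulty is to define it at the remaining frequencies so that it is based on $T$, and keeps its error bound, under all the other models at once.

Theorem 2.3 does this for arbitrary capacities and an arbitrary coherence bound. It covers causal filtering, prediction, fixed-lag smoothing and interpolation of a bounded gap, in discrete and continuous time, and the half-space versions of these problems for fields. No density, boundedness or minimality assumption is made. It also covers the quarter-plane, under Szegő's condition on a single model. Theorem 2.5 extends Poor's formula to correlated noise, and Theorem 4.1 shows that $T$ cannot be arbitrary.

## 2. The minimax estimate for capacity classes

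By a *capacity* we mean a finite increasing set function $v$ on the Borel sets of $\Omega$ with the following properties: $v(\emptyset)=0$; $v$ is continuous along increasing sequences of Borel sets and along decreasing sequences of closed sets; and

$$v(A\cup B)+v(A\cap B)\le v(A)+v(B).$$

A capacity on a Borel subset $\Omega_0$, as in [15], is included by passing to $A\mapsto v(A\cap\Omega_0)$. Let $\mathscr M_v$ be the set of measures $\mu\le v$ with $\mu(\Omega)=v(\Omega)$. For Borel $g\ge0$ put $v[g]=\int_0^\infty v(g>s)\,ds$. The definitions give

$$
\int g\,d\mu\le v[g]\quad(\mu\in\mathscr M_v),\qquad v[g\vee g']+v[g\wedge g']\le v[g]+v[g'], \tag{3}
$$

and $v[g_k]\uparrow v[g]$ when $g_k\uparrow g$. By [10, Section 2], the convex set $\mathscr M_v$ is weakly compact, and $v[g]=\max_{\mu\in\mathscr M_v}\int g\,d\mu$ for bounded continuous $g\ge0$.

From now on we fix capacities $v_S,v_N$ and a number $\rho\in[0,1]$, and take

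$$
\mathscr M=\{(m_S,m_N,c): m_S\in\mathscr M_{v_S},\ m_N\in\mathscr M_{v_N},\ c\text{ Borel},\ |c|\le\rho\}.
$$

Thus $\rho=0$ is the orthogonal case, while $\rho=1$ places no restriction on the cross-spectrum.

A sequence of *forward convex combinations* of $(f_k)$ is one whose $k$th term lies in $\operatorname{conv}\{f_j:j\ge k\}$. We use three standard results.

* A bounded sequence in a Hilbert space has norm-convergent forward convex combinations (Mazur).
* A sequence of nonnegative functions bounded in $L^1$ has forward convex combinations that converge a.e. (Komlós; see [4, Lemma A1.1]).
* If a payoff is continuous and affine in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set, then the maximum over the first and the infimum over the second may be interchanged [5].

To a sequence of complex Borel functions $f_k$ we attach

$$
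W(\omega)=1+\sup_k|f_k(\omega)|,\qquad K(\omega)=\bigcap_k\overline{\operatorname{conv}}\{f_j(\omega):j\ge k\}.
$$

A *selection* for $(f_k)$ is a Borel function $h$ such that $h(\omega)\in K(\omega)$ whenever $W(\omega)<\infty$. The first lemma produces a sequence all of whose selections have the right error bound. Its last step adapts the way Huber and Strassen [10, Section 3] combine nearly optimal sets.

**LEMMA 2.1.** *Let $\mathscr P$ be a linear space of bounded continuous functions on $\Omega$. There are $q\in\mathscr M$ and a sequence $(f_k)$ in $\mathscr P$ such that, with $V=\inf_{p\in\mathscr P}e(p;q)$:*

(i) *$\sup_{m\in\mathscr M}e(f_k;m)\to V$;*

(ii) *$W\in L^2(m_S+m_N)$ for every $m\in\mathscr M$;*

(iii) *every selection $h$ for $(f_k)$ satisfies $\sup_{m\in\mathscr M}e(h;m)\le V$ and $v_S[|D-h|^2]+v_N[|h|^2]\le V$.*

PROOF. For $\zeta\in\mathbb C$ and $x,y\ge0$ define, at each $\omega$,

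$$
\ell(\zeta;x,y)=|D-\zeta|^2x+|\zeta|^2y+2\rho\,|D-\zeta|\,|\zeta|\sqrt{xy}.
$$

This is the maximum over $|c|\le\rho$ of the integrand of (1) at spectral densities $x,y$. In particular it is convex in $\zeta$. Let $\mathscr C$ be the set of triples $(p,a,b)$, with $p\in\mathscr P$ and $a,b$ bounded, continuous and nonnegative, such that

$$
\ell(p;x,y)\le ax+by\qquad\text{on }\Omega,\text{ for all }x,y\ge0. \tag{4}
$$

The set $\mathscr C$ is convex, and (4) implies $|D-p|^2\le a$ and $|p|^2\le b$. The minimax theorem gives $q_S\in\mathscr M_{v_S}$ and $q_N\in\mathscr M_{v_N}$ with

$$
V:=\inf_{\mathscr C}\big(v_S[a]+v_N[b]\big)=\inf_{\mathscr C}\Big(\int a\,dq_S+\int b\,dq_N\Big). \tag{5}
$$

*Identification of $V$.* Let $\mu=q_S+q_N$, with $q_S=x_0\mu$ and $q_N=y_0\mu$. Fix $p$ and put $\kappa=\rho|D-p||p|$. If $s>0$ is continuous and bounded away from $0$ and $\infty$, then

$$a=|D-p|^2+\kappa s,\qquad b=|p|^2+\kappa/s$$

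satisfy (4). Approximate $\sqrt{(y_0+\delta)/(x_0+\delta)}$ $\mu$-a.e. by such functions $s$, with common bounds, and then let $\delta\downarrow0$. This shows that, for fixed $p$, the last infimum in (5) equals

$$\int\ell(p;x_0,y_0)\,d\mu=\max_{|c|\le\rho}e(p;q_S,q_N,c).$$

Apply the minimax theorem again, with $c$ in the weak\* compact ball of radius $\rho$ in $L^\infty(\sqrt{q_Sq_N})$. We obtain $q=(q_S,q_N,c_0)$ with $V=\inf_{\mathscr P}e(p;q)$.

*Choice of the sequence.* Take $(f_k,a_k,b_k)\in\mathscr C$ with $v_S[a_k]+v_N[b_k]\to V$. This property implies (i), and it is preserved by forward convex combinations. The $f_k$ are bounded in $L^2(\mu)$. We may therefore assume that $a_k\to a$ $q_S$-a.e., that $b_k\to b$ $q_N$-a.e., and that $f_k\to f$ in $L^2(\mu)$ and $\mu$-a.e. By (4), Fatou's lemma and (3),

$$
V\le e(f;q)\le\int a\,dq_S+\int b\,dq_N\le\liminf\int a_k\,dq_S+\liminf\int b_k\,dq_N\le\lim\big(v_S[a_k]+v_N[b_k]\big)=V.
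$$

It follows that $\int a_k\,dq_S$ and $v_S[a_k]$ both tend to $\int a\,dq_S$. By Scheffé's lemma, $a_k\to a$ in $L^1(q_S)$. Put $\gamma(g)=v_S[g]-\int g\,dq_S\ge0$. Passing to a subsequence, we may assume

$$\gamma(a_k)+\|a_k-a\|_{L^1(q_S)}\le2^{-k},$$

together with the corresponding inequality for $b_k$.

*Envelopes.* By (3), $\gamma(g\vee g')\le\gamma(g)+\gamma(g')$ for bounded $g,g'\ge0$. Hence

$$
v_S\Big[\max_{k\le j\le l}a_j\Big]\le\int\max_{k\le j\le l}a_j\,dq_S+\sum_{j=k}^l\gamma(a_j)\le\int a\,dq_S+2^{1-k}.
$$

Let $l\to\infty$ and argue in the same way for the $b_j$. With $a_k^*=\sup_{j\ge k}a_j$ and $b_k^*=\sup_{j\ge k}b_j$, we get

$$
v_S[a_k^*]+v_N[b_k^*]\le V+2^{2-k}. \tag{6}
$$

Since $W\le1+|D|+\sqrt{a_1^*}$ and $W\le1+\sqrt{b_1^*}$, this proves (ii).

Let $h$ be a selection. Where $W<\infty$, convexity and continuity of $\ell$ give $\ell(h;x,y)\le a_k^*x+b_k^*y$ for all $x,y\ge0$. Where $W=\infty$, we have $a_k^*=b_k^*=\infty$. Thus both quantities in (iii) are at most the left side of (6), for every $k$. ∎

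We now need a selection that is based on $T$. Write $\nu\perp\mathscr P$ if $\nu$ is a finite complex measure with $\int p\,d\nu=0$ for all $p\in\mathscr P$. A selection $h$ for a sequence in $\mathscr P$ is a *$\mathscr P$-limit* if

$$
\int h\,d\nu=0\qquad\text{whenever }\nu\perp\mathscr P\text{ and }\int W\,d|\nu|<\infty. \tag{7}
$$

Passing to forward convex combinations can only decrease $W$ and $K$. A $\mathscr P$-limit of the new sequence is therefore a $\mathscr P$-limit of the old one.

We consider the following observation sets.

**(A)** $\Gamma=\Gamma'\times\Gamma''$ is a splitting of the coordinates, with $\Gamma''$ possibly trivial, and $T=T_0\times\Gamma''$, where every $\nu\perp\mathscr P_{T_0}$ is absolutely continuous.

**(B)** $T=L_n\subset\mathbb Z^n$, where $L_1=\{1,2,\dots\}$ and $L_n=(L_1\times\mathbb Z^{n-1})\cup(\{0\}\times L_{n-1})$.

**(C)** $T$ is a bounded interval of positive length in $\Gamma=\mathbb R$.

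**(D)** $n=2$ and $T=\{t\in\Gamma:t_1\ge0,\ t_2\ge0\}$, and some $m\in\mathscr M$ satisfies Szegő's condition $\int\log u\,d\lambda>-\infty$. Here $u$ is the $\lambda$-density of the absolutely continuous part of $m_S+m_N$, and $\lambda$ is normalized Haar measure on $\mathbb T^2$ or the product of two standard Cauchy laws on $\mathbb R^2$.

Type (A) includes $T=\Gamma$ and every $T_0$ with bounded complement. By the F. and M. Riesz theorem [16, Section 8.2], it includes every $T_0$ in $\mathbb R$ or $\mathbb Z$ that contains a half-line. By Bochner's extension of that theorem [2], it includes every $T_0\subset\mathbb Z^d$ that contains the complement of an orthant. Type (B) is, up to reflection, the lexicographic past of Helson and Lowdenslager [8].

**LEMMA 2.2.** (i) *If $T$ is of type* (A), (B) *or* (C), *every sequence in $\mathscr P_T$ has a $\mathscr P_T$-limit.*

(ii) *Let $\mathscr P$ be the space of polynomials in $(z,w)\in\mathbb T^2$, where $\mathbb T$ is the unit circle. Let $u\ge0$ and $\log u$ be integrable on $\mathbb T^2$. Every sequence in $\mathscr P$ with $\int W^2u\,d\lambda<\infty$ has a $\mathscr P$-limit.*

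This lemma is proved in Section 3. The two lemmas give the main result.

**THEOREM 2.3.** *Let $v_S,v_N$ be capacities, let $0\le\rho\le1$, and let $D$ be bounded and continuous. In each of the cases* (A)–(D), *a least favorable model exists, and there is $h_0\in\mathscr H_T$ such that $(h_0,q)$ is a saddle point for every least favorable $q$. In particular,*

$$
\min_{h\in\mathscr H_T}\ \sup_{m\in\mathscr M}e(h;m)=\max_{m\in\mathscr M}r_T(m).
$$

PROOF. Take $\mathscr P=\mathscr P_T$, except in case (D) with $\Gamma=\mathbb R^2$. In that case embed $\mathbb R^2$ in $\mathbb T^2$ by $z_j=(\omega_j-i)/(\omega_j+i)$, which carries $\lambda$ to Haar measure, and let $\mathscr P$ be the polynomials in $z_1,z_2$. We have

$$z_j=1-2\int_0^\infty e^{-t}e^{it\omega_j}\,dt.$$

Conversely, for $t\ge0$ the function $e^{it\omega_j}=\exp\{-t(1+z_j)/(1-z_j)\}$ is a bounded pointwise limit of polynomials in $z_j$, namely of its Fejér means. So $\mathscr P$ and $\mathscr P_T$ are annihilated by the same measures on $\mathbb R^2$, and they have the same closure in each $L^2(m_S+m_N)$.

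Let $q$, $V$ and $(f_k)$ be given by Lemma 2.1, so that $V=r_T(q)$. By Lemma 2.2, $(f_k)$ has a $\mathscr P$-limit $h_0$. In case (D), the required integrability of $W^2u$ follows from Lemma 2.1(ii).

Fix $m\in\mathscr M$ and put $\mu=m_S+m_N$. Then $|h_0|\le W\in L^2(\mu)$. If $\varphi\in L^2(\mu)$ is orthogonal to $\mathscr P$, then (7) applies to $\nu=\bar\varphi\mu$ and shows that $\varphi$ is orthogonal to $h_0$. Hence $h_0\in\mathscr H_T$. Lemma 2.1(iii) now gives

$$
r_T(m)\le e(h_0;m)\le V=r_T(q)\qquad(m\in\mathscr M).
$$

Thus $q$ is least favorable. Every least favorable $q'$ satisfies $e(h_0;q')=V=r_T(q')$, and (2) follows for $(h_0,q')$. ∎

The theorem extends to translates of these sets, because multiplying $D$ and $h$ by the same character leaves (1) unchanged. It also extends to their images under automorphisms of $\Gamma$, with Szegő's condition read in the new coordinates.

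For orthogonal fields, the least favorable models are described by level sets, as in the Huber–Strassen theorem. The two gains $|D-h_0|$ and $|h_0|$ take the place of the likelihood ratio.

**THEOREM 2.4.** *In the setting of Theorem 2.3 let $\rho=0$, and let $h_0$ be the function constructed there. A model $q\in\mathscr M$ is least favorable if and only if*

$$
\int(D-h_0)\bar\chi_t\,dq_S=\int h_0\bar\chi_t\,dq_N\qquad(t\in T) \tag{8}
$$

*and, for all $s\ge0$,*

$$
q_S(|D-h_0|>s)=v_S(|D-h_0|>s),\qquad q_N(|h_0|>s)=v_N(|h_0|>s). \tag{9}
$$

*Moreover, every pair in $\mathscr H_T\times\mathscr M$ that satisfies* (8) *and* (9) *is a saddle point.*

PROOF. For a function in $\mathscr H_T$, (8) is the normal equation, and it is equivalent to the second inequality of (2). By (3), condition (9) implies the first inequality. This proves the last assertion. It also proves sufficiency, since the model in a saddle point is least favorable.

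If $q$ is least favorable, Theorem 2.3 gives (8), and Lemma 2.1(iii) gives

$$V=e(h_0;q)\le v_S[|D-h_0|^2]+v_N[|h_0|^2]\le V.$$

So (9) holds for almost every $s$. It holds for every $s$ by right continuity. ∎

When the whole field is observed, the solution is explicit for every $\rho$. We recall the Huber–Strassen theorem [10, Theorem 4.1], in the form of [15, Lemma 2.1]. Let $\pi_0:\Omega\to[0,\infty]$ be a version of $dv_S/dv_N$; that is, $\{\pi_0>s\}$ minimizes $sv_N(A)+v_S(A^c)$ for each $s$. Then there are $q_S\in\mathscr M_{v_S}$ and $q_N\in\mathscr M_{v_N}$ such that $\pi_0$ is a version of $dq_S/dq_N$ and

$$
q_S(\pi_0<s)=v_S(\pi_0<s),\qquad q_N(\pi_0>s)=v_N(\pi_0>s)\qquad\text{for all }s. \tag{10}
$$

**THEOREM 2.5.** *Let $T=\Gamma$, $D=1$ and $\tau=\sqrt{\pi_0}$. Define*

$$
h_0=\begin{cases}0,&\tau\le\rho,\\[2pt] \dfrac{\tau(\tau-\rho)}{1-2\rho\tau+\tau^2},&\rho<\tau<1/\rho,\\[8pt] 1,&\text{otherwise},\end{cases}\qquad c_0=-\min\{\rho,\tau,1/\tau\}. \tag{11}
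$$

*Then $h_0$ and $q=(q_S,q_N,c_0)$ form a saddle point.*

PROOF. Let $x,y$ be the densities of $q_S,q_N$ with respect to their sum, so that $x/y=\tau^2$. In each of the three regions,

$$-(1-h_0)x+h_0y-c_0(1-2h_0)\sqrt{xy}=0.$$

Thus $h_0$ minimizes the convex integrand of $e(\cdot\,;q)$, which is the second inequality of (2).

Put $(a,b)=(1,0)$ in the first region and $(a,b)=(0,1)$ in the third. In the second put

$$
a=(1-h_0)^2+\rho h_0(1-h_0)/\tau,\qquad b=h_0^2+\rho h_0(1-h_0)\tau .
$$

Then $(h_0,a,b)$ satisfies the inequality (4), and $e(h_0;q)=\int a\,dq_S+\int b\,dq_N$. In the second region,

$$
a(\tau)=\frac{(1-\rho^2)(1-\rho\tau)}{(1-2\rho\tau+\tau^2)^2},\qquad b(\tau)=a(1/\tau),
$$

and $a$ decreases there from $1$ to $0$. So $a$ is nonincreasing and $b$ is nondecreasing in $\pi_0$. By (10), for every $m\in\mathscr M$,

$$
e(h_0;m)\le\int a\,dm_S+\int b\,dm_N\le\int a\,dq_S+\int b\,dq_N=e(h_0;q).\qquad∎
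$$

For $\rho=0$, (11) is Poor's smoother $\pi_0/(1+\pi_0)$. The pointwise optimization against an unknown cross-spectrum is of the kind carried out in [14]. What Theorem 2.5 adds is that the same pair $(q_S,q_N)$ is least favorable in the capacity classes for every $\rho$.

## 3. Construction of the limits

A sequence of Borel maps into a compact metric space admits a Borel choice of cluster point. To see this, fix for each $j$ a finite cover by closed sets of diameter less than $1/j$. Choose successively the first member of the $j$th cover whose intersection with the sets already chosen is visited infinitely often. Applying this to $f_k/W$ shows that every sequence has a selection.

The next lemma is the Banach–Saks argument with a Borel parameter.

**LEMMA 3.1.** *Let $f_k$ be Borel functions on a product $\Omega'\times\Omega''$ of Polish spaces, and let $\lambda'$ be a $\sigma$-finite measure on $\Omega'$. There is a selection $h$ such that*

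$$\int h(\cdot,y)\,d\eta=\lim_k\int f_k(\cdot,y)\,d\eta$$

*for every $y\in\Omega''$ and every complex measure $\eta\ll\lambda'$ for which $\int W(\cdot,y)\,d|\eta|<\infty$ and the limit exists.*

PROOF. We may take $\lambda'$ to be a probability. Put $g_k(y)=f_k(\cdot,y)/W(\cdot,y)$, read as $0$ where $W=\infty$. These are Borel maps into the unit ball of $L^2(\lambda')$, which is compact and metrizable in the weak topology. Let $g(y)$ be a Borel choice of weak cluster point. Let $k_j(y)$ be the least $k>k_{j-1}(y)$ such that

$$|\langle g_k(y)-g(y),\,g_{k_i(y)}(y)-g(y)\rangle|\le1/j\qquad\text{for all }i<j.$$

The $k_j$ are Borel, and hence so are the functions

$$F_i(\cdot,y)=i^{-2}\sum_{i^2<j\le2i^2}f_{k_j(y)}(\cdot,y).$$

Expanding the square gives $\|F_i(\cdot,y)/W(\cdot,y)-g(y)\|^2\le6i^{-2}$. For every $y$, therefore, $F_i(\cdot,y)$ converges $\lambda'$-a.e. on $\{W(\cdot,y)<\infty\}$. Any selection for $(F_i)$ has the required property, by dominated convergence. ∎

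PROOF OF LEMMA 2.2(i). *Type* (A). Write $\Omega=\Omega'\times\Omega''$ and take $h$ from Lemma 3.1, with $\lambda'$ Lebesgue measure. Let $\nu$ be as in (7). Disintegrate it as $\nu_y(dx)\,\sigma(dy)$, where $\sigma$ is the marginal of $|\nu|$ on $\Omega''$.

For $t\in T_0$, the measure $(\int\chi_t\,d\nu_y)\,\sigma(dy)$ has zero Fourier transform, so it vanishes. Using a countable dense subset of $T_0$, we find that $\nu_y\perp\mathscr P_{T_0}$ for $\sigma$-a.e. $y$. For almost every $y$, then, $\nu_y$ is absolutely continuous, annihilates each $f_k(\cdot,y)$, and satisfies $\int W(\cdot,y)\,d|\nu_y|<\infty$. Hence $\int h(\cdot,y)\,d\nu_y=0$, and (7) follows.

*Type* (B). We use induction on $n$; the set $L_1$ is of type (A). Write $\omega=(z,y)\in\mathbb T\times\mathbb T^{n-1}$. Each $f_k$ is a polynomial in $z$ whose constant term $f_k(0,\cdot)$ lies in $\mathscr P_{L_{n-1}}$. Let $h^0$ be a $\mathscr P_{L_{n-1}}$-limit of these constant terms, and put $W^0=1+\sup_k|f_k(0,\cdot)|$.

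If $W^0(y)<\infty$, let $F_k(\cdot,y)$ be the first rational convex combination of $\{f_j(\cdot,y):j\ge k\}$, in a fixed enumeration, such that $|F_k(0,y)-h^0(y)|<1/k$. Otherwise put $F_k(\cdot,y)=f_k(\cdot,y)$. Lemma 3.1, applied to the Borel functions $F_k$, gives a function $h$ that is also a selection for $(f_k)$.

Disintegrate a measure $\nu$ from (7) as before. Almost every $\nu_y$ annihilates $z^j$ for all $j\ge1$. It is therefore absolutely continuous, and

$$\int f_k(\cdot,y)\,d\nu_y=f_k(0,y)\,\nu_y(\mathbb T).$$

This gives $W^0(y)|\nu_y(\mathbb T)|\le\int W(\cdot,y)\,d|\nu_y|$. By Lemma 3.1 it also gives $\int h(\cdot,y)\,d\nu_y=h^0(y)\nu_y(\mathbb T)$. The marginal $\nu^0(dy)=\nu_y(\mathbb T)\sigma(dy)$ annihilates $\mathscr P_{L_{n-1}}$ and satisfies $\int W^0d|\nu^0|<\infty$. Hence $\int h\,d\nu=\int h^0d\nu^0=0$.

*Type* (C). We use a classical argument from weighted approximation. After multiplying by a character, we may assume that $T$ has closure $[-a,a]$. If only $\nu=0$ occurs in (7), any selection will do. Otherwise fix such a $\nu\ne0$. Its Cauchy transform $G(z)=\int(x-z)^{-1}d\nu(x)$ is not identically zero in one of the two open half-planes, say $\Pi$. The identity

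$$\frac{e^{itx}-e^{itz}}{x-z}=i\int_0^te^{isx}e^{i(t-s)z}\,ds$$

shows that $f_k(z)G(z)=\int f_k(x)(x-z)^{-1}d\nu(x)$. The same applies to $\overline{f_k(\bar z)}$. Therefore

$$
\max\{|f_k(z)|,|f_k(\bar z)|\}\le\frac{\int W\,d|\nu|}{|\mathrm{Im}\,z|\,|G(z)|}\qquad(z\in\Pi).
$$

On $\Pi$, $G$ is a linear combination of holomorphic functions with nonnegative imaginary part, and hence a quotient of bounded holomorphic functions. So $\log|G|$ is area-integrable on bounded subsets of $\Pi$. The subharmonic functions $\log^+|f_k|$ thus have a common locally integrable majorant on $\mathbb C$, and they are locally uniformly bounded. By Montel's theorem a subsequence of $(f_k)$ converges everywhere. Its limit satisfies (7) by dominated convergence. ∎

For the quarter-plane, annihilating measures can live on curves, such as $z=e^{i\alpha}w$, and on many other singular sets, so one fibration no longer suffices. We shall find a single subsequence whose averages converge for all such measures that have absolutely continuous marginals. The splitting of annihilating measures in Step 3 goes back to Cole and Bekken; see [1].

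PROOF OF LEMMA 2.2(ii). *Step 1: choice of a subsequence.* Let $\|\cdot\|$ be the norm of $L^2(u\lambda)$. With normalized measure on the circle, put

$$\|d\|_{1,z}^2=\int|d(z,w)|^2u(z,w)\,dw,\qquad I_1(z)=\int|\log u(z,w)|\,dw,$$

and define $\|d\|_{2,w}$ and $I_2(w)$ symmetrically. For a polynomial $d$, let $B_Rd$ be the sum of those terms of $d$ in which at least one of the two exponents is less than $R$.

The Poisson kernel at a point $\zeta$ with $|\zeta|=1/2$ is at most $3$. Subharmonicity and Jensen's inequality therefore give

$$\log|d(z,\zeta)|^2\le\log\big(3\|d\|_{1,z}^2\big)+3I_1(z).$$

The same argument applies in the other variable, and in both variables together. Now $B_Rd$ is the part of $d$ of degree less than $R$ in $w$, plus the part of degree less than $R$ in $z$, minus their common part. By Cauchy's estimates there are constants $C_R\ge1$, depending only on $R$ and $u$, such that

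$$
|B_Rd(z,w)|\le C_R\big(e^{2I_1(z)}\|d\|_{1,z}+e^{2I_2(w)}\|d\|_{2,w}+\|d\|\big) \tag{12}
$$

whenever $z$ and $w$ lie outside a fixed null subset of $\mathbb T$.

By Mazur's lemma we may assume that $(f_k)$ converges in $L^2(u\lambda)$. Let $\Phi_J$ be the product Fejér kernel, of degree $J$ in each variable. We choose a subsequence, again written $(f_k)$, and integers $J_k\ge k$, as follows. Given the earlier choices, put $R_k=J_1+\dots+J_{k-1}$. Take $f_k$ so far along the sequence that $C_{R_k}\|f-f_k\|\le2^{-k}$ for every later term $f$. Then take $J_k$ so large that

$$
\sup_{x\in\mathbb T^2}\int|f_k(x\xi)-f_k(x)|\,\Phi_{J_k}(\xi)\,d\lambda(\xi)\le2^{-k}. \tag{13}
$$

Put $d_k=f_{k+1}-f_k$. Since $\sum\|d_k\|<\infty$ and $u>0$ a.e., the $f_k$ converge $\lambda$-a.e. By (12),

$$
U:=\sum_k|B_{R_k}d_k|\le U_1(z)+U_2(w)+1,\qquad U_1(z)=e^{2I_1(z)}\sum_kC_{R_k}\|d_k\|_{1,z}, \tag{14}
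$$

with $U_2$ defined symmetrically. The last sum has norm at most $1$ in $L^2(\mathbb T)$. Hence $\log(1+U_1)$ and $\log(1+U_2)$ are integrable.

*Step 2: convergence of averages.* Let $\nu\ne0$ be as in (7), and suppose that both marginals of $|\nu|$ are absolutely continuous. We claim that the Cesàro means of $(f_k)$ converge $|\nu|$-a.e.

Let $O_i$ be the outer function with modulus $(1+U_i)^{-1}$. Its Fejér means converge boundedly a.e., so $O_1(z)O_2(w)\nu\perp\mathscr P$. This measure has the same null sets as $\nu$, and $|O_1O_2|U\le1$ by (14). Replacing $\nu$ by a multiple of it, we may assume that $|\nu|$ is a probability and that $W+U\in L^1(|\nu|)$.

Let $X,\xi_1,\xi_2,\dots$ be independent, where $X$ has law $|\nu|$ and $\xi_k$ has density $\Phi_{J_k}$. Put $X_k=X\xi_k$, and let $E_k$ denote conditional expectation given $X_1,\dots,X_k$. Since $X_k\to X$ in probability, $X$ is a.s. a function of the whole sequence $(X_k)$. Let $\theta=d\nu/d|\nu|$, so that $|\theta|=1$. Below, functions written without an argument are evaluated at $X$.

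Let $Z$ be a bounded function of $X_1,\dots,X_{k-1}$. Then

$$g(x)=E(Z\mid X=x)=\int Z(y_1,\dots,y_{k-1})\prod_{j<k}\Phi_{J_j}(y_jx^{-1})\,d\lambda(y_j)$$

is a trigonometric polynomial of degree at most $R_k$ in each variable. Consequently $g\cdot(d_k-B_{R_k}d_k)$ belongs to $\mathscr P$ and is annihilated by $\nu$. This says that

$$
E_{k-1}\big[\theta(d_k-B_{R_k}d_k)\big]=0. \tag{15}
$$

We treat separately the three terms of

$$
\theta f_k=E_{k-1}[\theta f_k]+\big(E_k-E_{k-1}\big)[\theta f_k]+\big(\theta f_k-E_k[\theta f_k]\big). \tag{16}
$$

For the first term, put $s_k=\sum_{j\ge k}B_{R_j}d_j$. By (15), $E_{k-1}[\theta(f_k+s_k)]$ is a martingale. Its $L^1$ norms are at most $E(W+U)$, so it converges a.s. Also, $|E_{k-1}[\theta s_k]|$ is bounded by $E_{k-1}\sum_{j\ge k}|B_{R_j}d_j|$. This is a nonnegative supermartingale whose mean tends to zero, so it tends to zero a.s. The first term of (16) therefore converges a.s.

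For the second term, fix an integer $L$ and split $\theta f_k$ according to whether $W\le L$. The part on $\{W\le L\}$ contributes bounded martingale differences, whose Cesàro means tend to zero a.s. The other part contributes at most $(E_k+E_{k-1})[W1_{\{W>L\}}]$ in modulus, and this tends to zero a.s. on $\{W\le L\}$. Since $L$ is arbitrary, the Cesàro means of the second term tend to zero a.s.

For the third term, put $\delta_k=f_k(X)-f_k(X_k)$. That term equals

$$(\theta-E_k\theta)f_k+(E_k\theta)\delta_k-E_k[\theta\delta_k].$$

It tends to zero a.s., because $E_k\theta\to\theta$, $|f_k|\le W<\infty$, and $\sum E|\delta_k|<\infty$ by (13). This proves the claim.

*Step 3: the remaining measures.* Put $F_k=k^{-1}\sum_{k<j\le2k}f_j$, and let $Q$ be the Borel set on which $(F_k)$ converges. It has full measure for $\lambda$ and for every $|\nu|$ of Step 2.

Apply Lemma 3.1 to $(F_k)$ twice: with $z$ as parameter to obtain $h_1$, and with $w$ as parameter to obtain $h_2$. Both are selections for $(F_k)$, so both equal $\lim F_k$ on $Q$. Let $A_0$ be the Borel null set of those $z$ for which the section $Q_z$ does not have full measure. Define

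$$h=h_1\ \text{ on }A_0\times\mathbb T,\qquad h=h_2\ \text{ elsewhere}.$$

Then $h$ is a selection for $(f_k)$. On *every* circle $\{z\}\times\mathbb T$ it equals $h_1$ a.e., and on *every* circle $\mathbb T\times\{w\}$ it equals $h_2$ a.e.

Let $\nu$ be any measure as in (7). Choose a Borel null set $A\subset\mathbb T$ carrying the singular part of the first marginal of $|\nu|$, and let $\nu_1$ be the restriction of $\nu$ to $A\times\mathbb T$. For $j\ge0$, the first marginal of $w^j\nu$ annihilates $z^i$ for all $i\ge0$. By the F. and M. Riesz theorem it is absolutely continuous. Hence

$$\int z^iw^j\,d\nu_1=0\qquad(i\in\mathbb Z,\ j\ge0).$$

As in the proof for type (A), almost all conditional measures of $\nu_1$ given $z$ are absolutely continuous, and $\int h\,d\nu_1=\int h_1\,d\nu_1=0$.

Apply the same argument to $\nu-\nu_1\perp\mathscr P$ in the other variable. It splits off a restriction $\nu_2\perp\mathscr P$ with $\int h\,d\nu_2=\int h_2\,d\nu_2=0$. The remainder $\nu_0$ is zero or satisfies the hypotheses of Step 2. Thus $\int h\,d\nu_0=\lim\int F_k\,d\nu_0=0$, and (7) is proved. ∎

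## 4. Discussion

Lemma 2.1 shows that, for every $T$, a least favorable model exists and finite filters approach its error uniformly over the class. The hypotheses on $T$ are used only to obtain a filter that attains this value. If one $\sigma$-finite measure dominates both spectral classes, Lemma 3.1 without a parameter gives attainment for every $T$.

For contamination classes, attainment does depend on $T$. Take $\Gamma=\mathbb Z$, $D=1$ and $\rho=0$. Let $\lambda$ be normalized Haar measure on the circle of frequencies, let $0<\varepsilon<1$, and put

$$
v_S=\delta_0,\qquad v_N(A)=(1-\varepsilon)\lambda(A)+\varepsilon\quad(A\ne\emptyset). \tag{17}
$$

The signal is a random constant. The noise spectra are the measures $(1-\varepsilon)\lambda+\varepsilon\eta$, with $\eta$ an arbitrary probability. Thus

$$
\sup_{m\in\mathscr M}e(h;m)=|1-h(0)|^2+(1-\varepsilon)\int|h|^2d\lambda+\varepsilon\sup|h|^2 .
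$$

This is at least $\varepsilon/(1+\varepsilon)$, with equality exactly when

$$
h(0)=\sup|h|=(1+\varepsilon)^{-1}\qquad\text{and}\qquad h=0\quad\lambda\text{-a.e.} \tag{18}
$$

For any infinite $T$, the bound is approached by $(1+\varepsilon)^{-1}$ times the average of many distinct characters $\chi_t$ with $t\in T$. When $T$ is a half-line, it is attained by $h_0=(1+\varepsilon)^{-1}1_{\{0\}}$. The least favorable noise spectrum is then $(1-\varepsilon)\lambda+\varepsilon\delta_0$, whereas $r_T=0$ for every noise spectrum that has a density. Singular spectra therefore cannot be left out of the causal problem.

A set $T\subset\mathbb Z$ is a *Sidon set* if there is a constant $C$ such that every function on $T$ bounded by $1$ has the form $t\mapsto\int\chi_t\,d\nu$ with $\|\nu\|\le C$. The powers of $2$ are an example [16, Section 5.7].

**THEOREM 4.1.** *If $T\subset\mathbb Z$ is an infinite Sidon set, then for the problem* (17) *no $h\in\mathscr H_T$ minimizes $\sup_{m\in\mathscr M}e(h;m)$.*

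PROOF. Suppose that $h\in\mathscr H_T$ satisfies (18). Every finite positive measure is at most a multiple of some noise spectrum. So $h$ lies in the closure of $\mathscr P_T$ in every $L^2(|\nu|)$, and $\int h\,d\nu=0$ for every $\nu\perp\mathscr P_T$. For $A\subset T$ we may therefore define

$$\phi(A)=(1+\varepsilon)\int h\,d\nu,\qquad\text{where }\int\chi_t\,d\nu=1_A(t)\text{ for all }t\in T,$$

independently of the choice of $\nu$. The function $\phi$ is finitely additive. It vanishes on finite sets, since for these $\nu$ can be taken absolutely continuous. The choice $\nu=\delta_0$ gives $\phi(T)=1$.

The pairs $(A,\nu)$ in this definition with $\|\nu\|\le C$ form a compact metrizable set, for the product topology on $2^T$ and the weak\* topology on measures. The map $\nu\mapsto\int h\,d\nu$ is Borel on it. Inverse images of Borel sets under $\phi$ are therefore analytic, and so have the Baire property [12, Theorem 21.6].

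The rest is the classical argument that no such set function exists (cf. [3]). Since $\phi$ is invariant under finite changes of $A$, the topological zero–one law [12, Theorem 8.47] makes it equal to a constant $\kappa$ on a comeager subset of $2^T$. For $j=2,3$, consider the space $\{1,\dots,j\}^T$ of ordered partitions of $T$. The map sending a partition to any one of its pieces is continuous and open. Some partition thus has all its pieces in the comeager set. Hence $2\kappa=1$ and $3\kappa=1$, a contradiction. ∎

Correlation also changes the shape of the robust smoother. For the usual neighborhoods of a nominal pair of spectra, $\pi_0$ is often the nominal spectral ratio truncated to an interval $[c',c'']$; see [15, Section 3]. With $\rho=0$, the truncation pulls the gain away from $0$ and $1$. A positive $\rho$ acts in the opposite direction, since (11) suppresses the frequencies with $\pi_0\le\rho^2$ and passes unchanged those with $\pi_0>\rho^{-2}$. If $0<\rho<1$, $c'\le\rho^2$ and $c''\ge\rho^{-2}$, the truncation has no effect on (11). The smoother designed for the nominal spectra and unknown coherence is then already minimax over the neighborhoods.

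The filter of Theorem 2.3 remains minimax if nonlinear estimates are admitted and the fields may have any law with a model in $\mathscr M$. Indeed, for jointly circular Gaussian fields with model $q$, the conditional expectation is linear and has error $r_T(q)$.

Outside the case of Theorem 2.5, we have not obtained the minimax filter in closed form. We also do not know whether Szegő's condition can be removed in case (D), or whether Theorem 2.3 holds for orthants in three or more dimensions.
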